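# CoreHedge: Maximising a Maximum Online with Optimal Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online problem of Pasteris, Vitale, Chan, Wang and Herbster, in which a learner repeatedly chooses actions within a hard energy budget, earns the largest of their rewards and pays all of their costs. Their algorithm MaxHedge has regret of order $n\sqrt T$ against a discounted profit whose coefficients tend to zero as the largest energy approaches the budget. We remove the dependence on both the energies and the horizon. For arbitrary energies and every $\delta\in(0,1]$, our polynomial-time algorithm competes with the $(1-e^{-\delta},\delta)$-discounted profit with regret $O(n\log n)$, however many trials there are. The coefficient on negative costs can be raised further, to any fixed value below $\delta$. The discounts are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the worst-case regret is optimal up to the logarithm. The guarantee extends to monotone submodular rewards.

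## 1 Introduction

We consider the online framework of Pasteris et al. [1]. There are $n$ actions, each with a known *energy*. On each of $T$ trials the learner picks a set of actions of total energy at most $1$. It then sees a *reward* and a *cost* for every action, where costs may have either sign. Its *profit* is the largest reward in the set minus the total cost of the set. Online forms of the Facility Location, Knapsack Median and 0-1 Knapsack problems all fit this description.

The main theorem of [1] compares the learner with a fixed feasible set whose positive costs are multiplied by $\delta$, and whose rewards and negative costs are multiplied by $1-e^{-\delta}$. It takes $\delta=(1-\sqrt\beta)^2$, where $\beta$ is the largest energy. A single action that uses half the budget therefore brings the coefficient on the reward down to about $0.082$.

We give an algorithm, CoreHedge, that allows every $\delta\le1$ whatever the energies, so the coefficient on the reward reaches exactly $1-1/e$. Its regret does not grow with $T$. In the table, $\delta$ is fixed, rewards and costs are bounded, $k$ is the largest size of a feasible set, and $m=\min\{n,k^2\}$.

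| | Value of $\delta$ | Regret | Time per trial |
|---|---|---|---|
| MaxHedge [1] | $(1-\sqrt\beta)^2$ | $O(n\sqrt T)$ | $O(n\log n)$ |
| Theorem 5.7 | any $\delta\le1-\beta$ | $O(m\log n)$ | $O(n\log n)$ |
| Theorem 5.7 | any $\delta\le1$ | $O(m\log n)$ | $O(n^4\log n)$ |
| Corollary 5.8(a) | any $\delta\le1$ | $O(n^3m\log n)$ | $O(n\log n)$ expected |

We also give negative costs their own coefficient $\gamma$, and determine all attainable triples of coefficients with $\gamma<1$. This supplies the limits on achievable profit that [1] left open.

The algorithm rests on two ideas. The first is to enumerate the few most energetic actions of the comparator, which we call its *core*. A known action need only be played with probability $1-1/e<2/3$. We can therefore always leave out one of three core actions, and the energy saved pays for rounding all the other actions without loss.

The second is that rounding a fractional selection earns slightly more than the discount requires. We choose a mirror descent update whose error has the same form as this surplus. Positive costs produce no surplus, but they only move weights down, and downward movement is bounded by upward movement plus the initial mass. The remaining surplus pays for learning the core.

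### 1.1 Related Work

Streeter and Golovin [2] maximise monotone submodular rewards online, but meet a knapsack budget only in expectation. Harvey, Liaw and Soma [3] and Si Salem et al. [4] obtain regret of order $\sqrt T$ under matroid constraints, which do not include general energy budgets. Our linear bound on the maximum comes from the standard facility location relaxation, also used in [4].

It is known that a spare approximation factor can be traded for bounded regret; see Foster et al. [6]. The closest recent work is that of Quinn and Aggarwal [5]. Even with bandit feedback, they obtain horizon-independent regret at factor $1-1/e$ for monotone rewards under a cardinality constraint, and at factor $1/e$ for non-monotone rewards under a knapsack constraint. Their rewards are non-negative, whereas our profits have either sign. We know of no earlier polynomial-time adversarial guarantee at exactly $1-1/e$ under a hard knapsack constraint with signed costs.

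Offline, Sviridenko [7] reaches $1-1/e$ under a knapsack constraint by enumerating three elements, chosen by value rather than by size. Sums of submodular and linear functions are treated, up to an arbitrarily small loss, for matroids in [8] and for knapsacks in [9]. Feige et al. [10] found the optimal offline trade-off between revenue and cost in facility location. Theorem 6.1 is an online form of their hardness result.

We borrow several tools. Our rounding is pivotal sampling [11, 12], which Ene and Nguyen [13] also run in order of decreasing size, and we use the convexity argument for pipage rounding from [14]. Our regulariser interpolates between the entropy and the log-barrier used in [6]. Cores are combined with the Prod rule of [15]. Appendix B starts from the non-oblivious weighting of [16, 17].

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$, with $n\ge2$. Let $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. For a vector $x$ and a set $Z$, let $x(Z)=\sum_{i\in Z}x_i$, and let $\mathbf 1_Z$ be the indicator vector of $Z$. A maximum over the empty set is $0$. As in [1], the running times of our algorithms count operations on real numbers, including $\exp$ and $\ln$.

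### 2.2 Problem Setup

Number the actions so that their energies satisfy $1\ge\beta=z_1\ge\dots\ge z_n\ge0$. A set $S$ is *feasible* if $z(S)\le1$. Let $k$ be the largest size of a feasible set and put $m=\min\{n,k^2\}$, so that $1\le k\le m$.

Nature fixes reward vectors $r^t\in[0,\infty)^n$ and cost vectors $c^t\in\mathbb R^n$. On trial $t$:

1. The learner chooses a feasible set $X^t$.
2. It receives the profit $\mu^t(X^t)=\max_{i\in X^t}r^t_i-c^t(X^t)$.
3. It observes $r^t$ and $c^t$.

Put $\hat r=\max_{t,i}r^t_i$ and $\hat c=\max_{t,i}|c_i^t|$. Split the costs as $c^t=b^t-a^t$, where $b^t_i=(c^t_i)^+$ and $a^t_i=(c^t_i)^-$. The *$(\alpha,\gamma,\delta)$-discounted profit* is

$$\hat\mu^t(S)=\alpha\max_{i\in S}r^t_i+\gamma\,a^t(S)-\delta\,b^t(S).$$

The discounted profit of [1] is the case $\gamma=\alpha$. Increasing $\alpha$ or $\gamma$ strengthens the benchmark. The *regret* is the maximum over feasible $S$ of $\sum_t\hat\mu^t(S)-\mathbb E\sum_t\mu^t(X^t)$.

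Unless stated otherwise we take

$$\delta\in(0,1],\qquad \alpha=1-e^{-\delta},\qquad \gamma\in[\alpha,\delta).$$

For all such fixed coefficients we prove a regret bound of $O((\hat r+\hat c)m\log n)$. We will use the Taylor bounds

$$\delta^2/3\le\delta-\alpha\le\delta^2/2.\tag{1}$$

Section 3 defines CoreHedge, Section 4 shows that its selections are feasible, and Section 5 proves the main theorem. Section 6 gives lower bounds and Section 7 treats special cases.

## 3 Algorithms

We use the constants

$$\kappa=\frac{\delta-\gamma}{12\delta^2},\qquad p=\frac{11\gamma+\delta}{12},\qquad \ell=\Big\lceil\frac1{1-p}\Big\rceil,\qquad \rho=\frac\delta k,$$

$$\bar\alpha=\alpha+\kappa\delta\rho,\qquad \eta=\frac\kappa{18},\qquad \nu=\frac{\kappa}{50m}.$$

By (1) they satisfy

$$\kappa\le1/24,\qquad \bar\alpha\le\gamma+\kappa\delta^2\le p\le\delta-\kappa\delta^2.\tag{2}$$

If $\gamma=\alpha$, then $p\le1-11/(12e)<2/3$, so $\ell\le3$.

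**Cores.** Call action $i$ *heavy* if $z_i>1-\delta$. A *core* is either the empty set or a feasible set of at most $\ell$ actions that contains a heavy action. Let $M$ be the number of cores. Then $M\le(n+1)^\ell$, and $M=1$ when $\delta\le1-\beta$.

A core $G$ has residual budget $B_G=1-z(G)$ and *tail*

$$N_G=\begin{cases}\{i:z_i\le1-\delta\}&\text{if }G=\emptyset,\\ \emptyset&\text{if }0<|G|<\ell,\\ \{i>\max G:z_i\le B_G\}&\text{if }|G|=\ell.\end{cases}$$

For each core, the algorithm stores a weight $\omega_G>0$ and a vector $x_G$ in

$$C_G=\{x\in(0,\delta]^{N_G}:\langle z,x\rangle\le\delta B_G\}.$$

**Algorithm 1: Constructing $X^t$**

1. Draw a core $G$ with probability proportional to $\omega_G$, and let $x=x_G$.
2. With probability $1-p\ell/(\ell-1)$, let $Y=\emptyset$. Otherwise draw a position uniformly from $[\ell]$, and let $Y$ be $G$ without the element in that position, if there is one.
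3. Set $R=\emptyset$ and $y=0$, and let the *carried* action $j$ be a dummy. For each $i\in N_G$ in increasing order:
   - If $y+x_i<1$, set $j\leftarrow i$ with probability $x_i/(y+x_i)$. Then set $y\leftarrow y+x_i$.
   - Otherwise, with probability $(1-y)/(2-y-x_i)$ add $i$ to $R$, and with the remaining probability add $j$ to $R$ and set $j\leftarrow i$. Then set $y\leftarrow y+x_i-1$.
4. Add $j$ to $R$ with probability $y$.
5. Output $X^t=Y\cup R$.

Step 2 is well defined because $p\le1-1/\ell$. It puts each element of $G$ in $Y$ with probability exactly $p$. In step 3 we always have $0\le y<1$. The dummy is carried only while $y=0$, so it is never selected.

**Projection.** For $y>0$ define

$$v(y)=y(y+\rho),\qquad \phi(y)=\frac1\rho\ln\Big(1+\frac\rho y\Big).$$

Then $\phi'=-1/v$ and $1/(y+\rho)\le\phi(y)\le1/y$. For real $w$ let $\chi(w)=\phi^{-1}(\max\{w,\phi(\delta)\})\in(0,\delta]$. We apply $\phi$ and $\chi$ to vectors coordinatewise.

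For a vector $w$ on $N_G$, let $\Pi_G(w)=\chi(w+\lambda z)$. Here $\lambda=0$ if this gives a point of $C_G$. Otherwise $\lambda>0$ is found by bisection so that

$$\frac{\delta B_G}{1+\eta\rho}\le\langle z,\chi(w+\lambda z)\rangle\le\delta B_G.\tag{3}$$

Initially $\omega_G=1$ and $x_G=\Pi_G(\phi(x^0))$, where every coordinate of $x^0$ is $\delta k/n$.

Until the proof of Theorem 5.7, which removes the assumption, we suppose that

$$\max_ir^t_i+\max_i|c^t_i|\le1\quad\text{for all }t.\tag{4}$$

We omit the indices $t$ and $G$ when they are clear.

**Algorithm 2: Updating after trial $t$**

For each core $G$, with $x=x_G$:

1. Let $\theta$ be the least number such that $\theta\ge\max_{i\in G}r_i$ and $x(\{i\in N_G:r_i>\theta\})\le\delta$. For $i\in N_G$ put $d_i=(r_i-\theta)^+$.
2. For $i\in N_G$ put $g_i=(\alpha d_i+\gamma a_i)/\delta-b_i$.
3. Put $\pi_G=\bar\alpha\theta-p\,c(G)+\langle g,x\rangle+\kappa\sum_ig_i^+v(x_i)$.
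4. Set $\omega_G\leftarrow\omega_G(1+\nu\pi_G)$ and $x_G\leftarrow\Pi_G(\phi(x)-\eta g)$.

By (4) we have $0\le\theta\le1$ and $|g_i|\le1$.

**Lemma 3.1.** *Algorithm 1 takes time $O(n)$. Initialisation and Algorithm 2 each take time $O(Mn\log(n/(\delta-\gamma)))$.*

*Proof.* See Appendix A. ∎

## 4 The Feasibility of $X^t$

We first record two facts about cores and two about the rounding.

**Lemma 4.1.** *Every feasible $S$ has a core $G$ with $G\subseteq S\subseteq G\cup N_G$. For every core $G$ and every $x\in C_G$ we have $\|x\|_1\le2k\delta$.*

*Proof.* If $S$ has no heavy action, take $G=\emptyset$. Otherwise take its first $\min\{\ell,|S|\}$ elements.

If $\|x/\delta\|_1\ge k+1$, then $\langle z,x/\delta\rangle$ is at least the sum of the $k+1$ smallest energies, which exceeds $1$. Hence $\|x\|_1\le(k+1)\delta\le2k\delta$. ∎

**Lemma 4.2.** *Given $G$, we have $\mathbb P(i\in R)=x_i$ for all $i\in N_G$. Every outcome satisfies $z(R)\le\langle z,x\rangle+\max_{i\in N_G}z_i$.*

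*Proof.* Describe the state of the rounding by a vector. Selected actions have value $1$, the carried action has value $y$, unprocessed actions $i$ have value $x_i$, and all others have value $0$. Each step preserves the mean of this vector. For the second case of step 3, this follows from

$$(1-y)+(1-x_i)(y+x_i-1)=x_i(2-y-x_i)$$

and the fact that the two values involved keep their sum. This proves the first claim.

After a prefix $P$ of $N_G$ has been processed, exactly $\lfloor x(P)\rfloor$ actions have been selected. Among the other actions of $P$, only the carried one can be selected later. So $|R\cap P|\le x(P)+1$. Apply this to $P=\{i\in N_G:z_i>s\}$ and integrate over $0\le s<\max_{i\in N_G}z_i$. ∎

**Theorem 4.3.** *On every trial, $z(X^t)\le1$.*

*Proof.* If $G=\emptyset$, Lemma 4.2 gives $z(X^t)\le\delta+(1-\delta)$. If $0<|G|<\ell$, then $X^t\subseteq G$. If $|G|=\ell$, then $Y$ omits at least one element of $G$, so

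$$z(Y)+z(R)\le\big(z(G)-z_{\max G}\big)+\big(\delta B_G+z_{\max G}\big)\le1.\qquad∎$$

## 5 Bounding the Cumulative Profit

In Sections 5.1–5.3 we fix a core $G$, and all probabilities are conditional on Algorithm 1 drawing it. We also fix a feasible $S$ with $G\subseteq S\subseteq G\cup N_G$, and put $u=\delta\mathbf 1_{S\setminus G}$. Note that $\langle z,u\rangle\le\delta B_G$.

### 5.1 The Probability of Intersection

**Lemma 5.1.** *(a) Let $R'$ contain each $i\in N_G$ independently with probability $x_i$. Then $\mathbb Eh(R)\ge\mathbb Eh(R')$ for every submodular $h$.*

*(b) Let $Z\subseteq N_G$, $s=x(Z)$ and $Q=\max\{\sum_{i\in Z}x_i^2,\ s^2/(2k)\}$. Then $\mathbb P(R\cap Z=\emptyset)\le e^{-s-Q/2}$.*

*Proof.* See Appendix A. ∎

The term $Q$ yields the surplus described in the introduction.

**Theorem 5.2.** *Let $Z\subseteq N_G$. If $x(Z)\ge\delta$, then $\mathbb P(R\cap Z\ne\emptyset)\ge\bar\alpha$. If $x(Z)\le\delta$, then*

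$$\mathbb P(R\cap Z\neq\emptyset)\ge\sum_{i\in Z}\Big(\frac\alpha\delta x_i+\kappa v(x_i)\Big).$$

*Proof.* For $s,Q\in[0,1]$, concavity in $Q$ gives

$$1-e^{-s-Q/2}\ge1-e^{-s}+e^{-1}(1-e^{-1/2})Q\ge1-e^{-s}+Q/7.$$

If $x(Z)\ge\delta$, Lemma 5.1 therefore bounds the probability below by

$$1-e^{-\delta-\delta^2/(4k)}\ge\alpha+\delta^2/(14k)\ge\bar\alpha.$$

Now let $s=x(Z)\le\delta$. The quantity $Q$ of Lemma 5.1 satisfies $\frac13(\sum_{i\in Z}x_i^2+s^2/k)\le Q\le s^2\le1$. The second derivative of $1-e^{-s}$ is at most $-1/e$ on $[0,\delta]$, so $1-e^{-s}\ge\alpha s/\delta+s(\delta-s)/(2e)$. The probability is thus at least

$$\frac{\alpha s}\delta+\frac{s(\delta-s)}{2e}+\frac{s^2}{21k}+\frac1{21}\sum_{i\in Z}x_i^2\ \ge\ \frac{\alpha s}{\delta}+\frac1{21}\Big(\rho s+\sum_{i\in Z}x_i^2\Big).$$

The last bracket equals $\sum_{i\in Z}v(x_i)$, and $\kappa\le1/21$. ∎

### 5.2 Approximating the Expected Profit

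**Lemma 5.3.** *On every trial,*

$$\max_{i\in S}r_i\le\theta+d(S\setminus G),\tag{5}$$

$$\mathbb E\max_{i\in X^t}r_i\ge\bar\alpha\theta+\sum_{i\in N_G}d_i\Big(\frac\alpha\delta x_i+\kappa v(x_i)\Big).\tag{6}$$

*Proof.* Inequality (5) holds because $r_i\le\theta$ on $G$ and $r_i\le\theta+d_i$ on $N_G$.

For (6), let $Z_s=\{i:r_i>s\}$. The left side equals $\int_0^\infty\mathbb P(X^t\cap Z_s\ne\emptyset)\,ds$. We bound the integrand on three ranges.

- For $s<\max_{i\in G}r_i$, it is at least $p\ge\bar\alpha$.
- For $\max_{i\in G}r_i\le s<\theta$, we have $x(Z_s\cap N_G)>\delta$, so it is at least $\bar\alpha$ by Theorem 5.2.
- For $s\ge\theta$, the second bound of Theorem 5.2 applies to $Z_s\cap N_G$.

In the last range, action $i$ belongs to $Z_s$ on an interval of length $d_i$. Integrating gives (6). ∎

Define the non-negative quantities

$$U=\delta\rho\theta+\delta^2\sum_{i\in G}|c_i|,\qquad V=\sum_{i\in N_G}g_i^+v(x_i),\qquad W=\sum_{i\in N_G}g_i^-v(x_i).$$

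**Theorem 5.4.** *On every trial:*

*(a) $\mathbb E\mu^t(X^t)\ge\pi_G$.*

*(b) $\pi_G-\hat\mu^t(S)\ge\langle g,x-u\rangle+\kappa(U+V)$.*

*(c) $|\pi_G|\le5m$ and $\pi_G^2\le5m(U+V+W)$.*

*Proof.* (a) By Lemma 4.2 the expected cost is $p\,c(G)+\langle b-a,x\rangle$. By (2) we have $1-\gamma/\delta\ge2\kappa\delta$. Since $v(x_i)\le2\delta x_i$, it follows that $x_i\ge(\gamma/\delta)x_i+\kappa v(x_i)$. Together with (6), this gives

$$\mathbb E\mu^t(X^t)\ge\bar\alpha\theta-p\,c(G)+\langle g,x\rangle+\kappa\sum_i(d_i+a_i)v(x_i).$$

Finally, $d_i+a_i\ge g_i^+$.

(b) By (5),

$$\hat\mu^t(S)\le\alpha\theta+\gamma a(G)-\delta b(G)+\langle g,u\rangle.$$

Subtract this from $\pi_G$. The claim follows from $\bar\alpha-\alpha=\kappa\delta\rho$, $p-\gamma\ge\kappa\delta^2$ and $\delta-p\ge\kappa\delta^2$.

(c) By (2), $|\pi_G|\le I_1+\frac{13}{12}I_2$, where

$$I_1=\delta\theta+\delta\sum_{i\in G}|c_i|,\qquad I_2=\sum_i|g_i|x_i.$$

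We have $I_1\le1+k$ and $I_2\le2k$, which gives the first bound. Since $\theta\le1$ and $|G|\le k$, we also have $I_1^2\le2kU$. Cauchy–Schwarz and Lemma 4.1 give

$$I_2^2\le\Big(\sum_ig_i^2v(x_i)\Big)\Big(\sum_i\frac{x_i}{x_i+\rho}\Big)\le(V+W)\min\{n,2k^2\}.$$

Hence $\pi_G^2\le4kU+4(13/12)^2m(V+W)\le5m(U+V+W)$. ∎

### 5.3 Online Mirror Descent

The surplus in Theorem 5.4(b) does not contain $W$. We therefore need to control both the linear regret and $W$ in terms of $V$. Put $\Lambda=m\ln(6n)$.

**Theorem 5.5.** *We have*

$$\sum_{t=1}^TW^t\le4\sum_{t=1}^TV^t+\frac{4k}\eta,\qquad\sum_{t=1}^T\langle g^t,u-x^t\rangle\le9\eta\sum_{t=1}^TV^t+\frac{3\Lambda}\eta.$$

*Proof.* See Appendix A. ∎

**Lemma 5.6.** *We have*

$$\sum_{t=1}^T\big(\pi_G^t-\nu(\pi^t_G)^2\big)\ge\sum_{t=1}^T\hat\mu^t(S)-\frac{54\Lambda}\kappa-8k.$$

*Proof.* Theorems 5.4(b) and 5.5, with $\eta=\kappa/18$, give

$$\sum_t\big(\pi^t_G-\hat\mu^t(S)\big)\ge\kappa\sum_tU^t+\frac\kappa2\sum_tV^t-\frac{54\Lambda}\kappa.$$

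Theorems 5.4(c) and 5.5, with $5m\nu=\kappa/10$, give

$$\nu\sum_t(\pi^t_G)^2\le\frac\kappa{10}\sum_tU^t+\frac\kappa2\sum_tV^t+8k.$$

Subtract the second inequality from the first. ∎

### 5.4 Combining the Cores

We can now prove the main result.

**Theorem 5.7.** *Let the energies in $[0,1]$ be arbitrary. Let $\delta\in(0,1]$, $\alpha=1-e^{-\delta}$ and $\gamma\in[\alpha,\delta)$. Without knowing $T$, $\hat r$ or $\hat c$, CoreHedge always selects feasible sets, and for every feasible $S$ it satisfies*

$$\mathbb E\sum_{t=1}^T\mu^t(X^t)\ \ge\ \sum_{t=1}^T\hat\mu^t(S)-\mathcal R,\qquad\mathcal R=2640\,(\hat r+\hat c)\,\frac{\delta^2}{\delta-\gamma}\,m\ln(6nM).$$

*Its time per trial is $O(Mn\log(n/(\delta-\gamma)))$. If $\delta\le1-\beta$, then $M=1$. For the discounted profit of [1], where $\gamma=\alpha$, we have $M\le(n+1)^3$ and $\mathcal R=O((\hat r+\hat c)m\log n)$ uniformly in $\delta$.*

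*Proof.* First assume (4). Let $G$ be the core that Lemma 4.1 assigns to $S$. Let $\Omega^t$ be the total weight at the start of trial $t$, and let $\bar\pi^t$ be the weighted average of $\pi^t_{G'}$ over all cores $G'$. Then $\Omega^1=M$ and $\Omega^{t+1}=\Omega^t(1+\nu\bar\pi^t)$.

Parts (a) and (c) of Theorem 5.4 hold for every core. So $\mathbb E\mu^t(X^t)\ge\bar\pi^t$, and $|\nu\pi^t_{G'}|\le1/2$ for all $G'$. Using $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, we obtain

$$\nu\sum_t\bar\pi^t\ge\ln\frac{\Omega^{T+1}}M\ge\ln\frac{\omega^{T+1}_G}M\ge\nu\sum_t\big(\pi^t_G-\nu(\pi_G^t)^2\big)-\ln M.$$

By Lemma 5.6, the regret is at most

$$\mathcal R_0=\frac{54\Lambda+50m\ln M}{\kappa}+8k.$$

To remove (4), keep a scale $L$, initially $0$, and play $\emptyset$ while $L=0$. Let $L^t=\max_ir_i^t+\max_i|c_i^t|$. After a trial with $L^t>L$, set $L\leftarrow2L^t$ and reinitialise. Between these trials, run the algorithm on the rewards and costs divided by $L$.

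A trial that sets the scale to $L$ contributes at most $2kL^t=kL$ to the regret. The run that follows contributes at most $L\mathcal R_0$. The scales at least double and never exceed $2(\hat r+\hat c)$, so they sum to at most $4(\hat r+\hat c)$. Since $9k\le m/\kappa$, the total regret is at most

$$4(\hat r+\hat c)(\mathcal R_0+k)\le220(\hat r+\hat c)\,m\ln(6nM)/\kappa=\mathcal R.$$

The remaining claims follow from Theorem 4.3, Lemma 3.1, inequality (1) and the bounds on $M$ in Section 3. ∎

**Corollary 5.8.**

*(a) After initialisation, the expected time per trial can be reduced to $O(n\log(n/(\delta-\gamma)))$, with regret at most $M\mathcal R$.*

*(b) For fixed $\delta<1$ and known $T$, regret $O((\hat r+\hat c)m\sqrt T\log n)$ is attainable in polynomial time with $\gamma=\delta$.*

*(c) For known $T$, one polynomial-time learner has regret $O((\hat r+\hat c)m\log(nT))$ with $\gamma=\alpha=1-e^{-\delta}$ for all $\delta\in[0,1]$ simultaneously.*

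*Proof.* See Appendix A. ∎

## 6 Limits on the Achievable Profit

In this section $\alpha,\gamma\in[0,1]$ and $\delta\in(0,1]$ are arbitrary constants. Call a learner *efficient* if, given $T$, it runs in time polynomial in $n$ and $T$ and has regret at most $(\hat r+\hat c)\,\mathrm{poly}(n)\,T^{1-\sigma}$ for some constant $\sigma>0$.

**Theorem 6.1.** *If $\alpha>1-e^{-\delta}$, then no randomised Turing machine is an efficient learner unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when all energies are zero and all costs are equal, positive and known.*

**Theorem 6.2.** *Fix any energies and any learner, with no limit on its running time. If $\gamma>\delta$, some sequence forces regret at least $(\gamma-\delta)\hat cT/2$. If $1-e^{-\delta}\le\gamma\le\delta$, some sequence forces regret at least*

$$\frac{k\hat c}{30}\min\Big\{\delta\sqrt T,\ \frac{\delta^2}{\delta-\gamma}\Big\},$$

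*where the second term is infinite when $\gamma=\delta$.*

*Proofs.* See Appendix A. ∎

Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\gamma<1$. Together with Section 5, these theorems show that efficient learning is possible exactly when

$$\alpha\le1-e^{-\delta}\qquad\text{and}\qquad\gamma\le\delta.$$

Within this region, the regret can be bounded independently of $T$ exactly when $\gamma<\delta$. When $k=\Omega(n)$, $\hat r=O(\hat c)$ and $T$ is large, the bound of Theorem 5.7 is tight up to a factor $O(\log(nM))$.

## 7 Special Cases

### 7.1 Facility Location Problem

Here all energies are zero and costs are non-negative, so $M=1$ even for $\delta=1$. In time $O(n\log n)$ per trial, CoreHedge earns expected profit at least

$$\sum_{t=1}^T\Big((1-1/e)\max_{i\in S}r^t_i-c^t(S)\Big)-O\big((\hat r+\hat c)\,n\log n\big).$$

The corresponding error term in [1] is $n\sqrt{2T}(\hat r+\hat c)$.

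### 7.2 Knapsack Median Problem

Here all costs are zero. Taking $\delta=1$ gives, for any energies, expected reward at least

$$(1-1/e)\sum_{t=1}^T\max_{i\in S}r^t_i-O(\hat r\,m\log n).$$

The coefficient in [1] is $1-\exp(-(1-\sqrt\beta)^2)$. The value $1-1/e$ is the approximation threshold of the offline special case of maximum coverage [20].

### 7.3 0-1 Knapsack Problem

Here rewards are zero and costs are non-positive. For every fixed $\gamma<1$, CoreHedge collects a fraction $\gamma$ of the value of the best packing, less $O(\hat c\,m\log n)$. This improves the bound of [1]. For this linear case alone, vanishing average regret without any discount was already available by combining [21] with an FPTAS for the knapsack problem.

## 8 Conclusions and Open Problems

A hard energy budget does not worsen the discounts attainable for the benchmark of [1], and the optimal discounts can be reached with regret independent of the horizon. We have not optimised the constants, and the bound of [1] can be numerically smaller on short horizons. Three questions remain:

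- Is efficient learning possible with $\alpha>0$ and $\gamma=\delta=1$ for general energies?
- For $\delta=1$ and general energies, can one algorithm have both quasi-linear time and regret $O(n\log n)$?
- Can the gap between the lower bound of order $k$ and the upper bound of order $m\log n$ be closed?

## A Missing Proofs

**Proof of Lemma 3.1.** With cumulative weights stored, a core is drawn in time $O(1+\log M)=O(n)$. The rounding is a single pass. In Algorithm 2, once the rewards are sorted, everything except the projection takes time $O(n)$ per core.

Every vector $w$ that we project is positive, since $w_i\ge\phi(\delta)-\eta\ge1/2-\eta$. Let $\mathcal E(\lambda)=\langle z,\chi(w+\lambda z)\rangle$, which is continuous and non-increasing. Suppose $\mathcal E(0)>\delta B_G$. Then $B_G>0$, because $z_i\le B_G$ on $N_G$.

From $\chi(y)\le1/y$ for $y>0$ we get $\mathcal E(\lambda)\le n/\lambda$. So $\mathcal E$ crosses $\delta B_G$ in $[0,n/(\delta B_G)]$. Almost everywhere,

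$$|\mathcal E'(\lambda)|\le\sum_iz_i^2\,v\big(\chi(w_i+\lambda z_i)\big)\le2\delta B_G\,\mathcal E(\lambda).$$

Thus the right endpoint of the bisection interval satisfies (3) once the interval has length at most $\ln(1+\eta\rho)/(2\delta B_G)$. This takes $O(\log(n/(\eta\rho)))=O(\log(n/(\delta-\gamma)))$ steps, each of time $O(n)$. ∎

**Proof of Lemma 5.1.** (a) Consider the state vector from the proof of Lemma 4.2. Each iteration of step 3 makes a mean-zero transfer between two coordinates. The multilinear extension of $h$ is convex along such a direction, because its pure second derivatives vanish and its mixed ones are non-positive. Step 4 makes a mean-zero change to one coordinate, in which the extension is affine. Jensen's inequality gives the claim.

(b) Apply (a) to the indicator of meeting $Z$, and use $1-y\le e^{-y-y^2/2}$ on $[0,1]$. This bounds the probability of missing $Z$ by $\exp(-s-\frac12\sum_{i\in Z}x_i^2)$.

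For the other bound, consider any stage of the rounding. Starting at $0$, lay out consecutive intervals: one of length $y$ for the carried action, then one of length $x_i$ for each unprocessed action, in order. Let $s_l$ be the length that members of $Z$ occupy in $[l-1,l)$. We claim that the remaining selections miss $Z$ with probability at most $\prod_l(1-s_l)$.

We use induction on the number of unprocessed actions. If there are none, equality holds. If $y+x_i<1$, the next step changes only $s_1$ and preserves its mean.

Otherwise let $y'=y+x_i-1$. Let $e_i,e_j\in\{0,1\}$ indicate whether $i$ and $j$ belong to $Z$, and let $\sigma$ be the length that $Z$ occupies in $[1+y',2)$. The step shifts all later intervals by exactly one, so the factors with $l\ge3$ are common to both sides. It suffices to check that

$$\frac{1-y}{1-y'}(1-e_i)(1-e_jy'-\sigma)+\frac{y-y'}{1-y'}(1-e_j)(1-e_iy'-\sigma)\le\big(1-e_jy-e_i(1-y)\big)(1-e_iy'-\sigma).$$

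- If $e_i=e_j$, equality holds.
- If $(e_i,e_j)=(0,1)$, it follows from $1-y'-\sigma\le(1-y')(1-\sigma)$.
- If $(e_i,e_j)=(1,0)$, it follows from $y-y'\le y(1-y')$.

This proves the claim. At the start $\sum_ls_l=s$, and by Lemma 4.1 at most $2k$ of the $s_l$ are non-zero. Hence

$$\prod_l(1-s_l)\le\exp\Big(-s-\tfrac12\sum_ls_l^2\Big)\le\exp\Big(-s-\frac{s^2}{4k}\Big).\qquad∎$$

**Proof of Theorem 5.5.**

*Movement.* Let $y=\chi(\phi(x^t_i)-\eta g^t_i)$, so that $x_i^{t+1}\le y$. We have $|\phi(y)-\phi(x^t_i)|\le\eta|g_i^t|$, with equality if $g^t_i\le0$. On $(0,\delta]$ we have $|(\ln v)'|\le3|\phi'|$. So between $x^t_i$ and $y$, the function $v$ stays within a factor $e^{3\eta}\le2$ of $v(x^t_i)$. Since $\phi'=-1/v$, it follows that

$$x_i^{t+1}-x_i^t\le\eta\,v(x^t_i)\Big(2(g_i^t)^+-\tfrac12(g_i^t)^-\Big).\tag{7}$$

Sum (7) over $i$ and $t$, and use $\|x^1\|_1\le2k$. This gives $-2k\le\eta\sum_t(2V^t-W^t/2)$, which is the first claim.

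By (7), the total upward movement of the coordinates is at most $2\eta\sum_tV^t$. The total downward movement exceeds the upward movement by at most $2k$. Hence

$$\sum_t\|x^{t+1}-x^t\|_1\le4\eta\sum_tV^t+2k.\tag{8}$$

*Divergence.* Put $\tilde u=u/(1+\eta\rho)$ and define

$$D(\tilde u,x)=\sum_i\int_{x_i}^{\tilde u_i}\frac{\tilde u_i-y}{v(y)}\,dy.$$

This is non-negative, and finite even where $\tilde u_i=0$. Splitting the integrals gives

$$D(\tilde u,x^t)-D(\tilde u,x^{t+1})=D(x^{t+1},x^t)+\langle\phi(x^t)-\phi(x^{t+1}),\tilde u-x^{t+1}\rangle.$$

By the definition of $\Pi_G$,

$$\phi(x^{t+1})=\phi(x^t)-\eta g^t+\lambda z+\xi,$$

where $\xi\ge0$ and $\xi_i>0$ only if $x_i^{t+1}=\delta$. Thus $\langle\xi,x^{t+1}-\tilde u\rangle\ge0$. By (3), also $\lambda\langle z,x^{t+1}-\tilde u\rangle\ge0$. Therefore

$$\eta\langle g^t,\tilde u-x^{t+1}\rangle\le D(\tilde u,x^t)-D(\tilde u,x^{t+1}).\tag{9}$$

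This includes the initialisation, as the case $t=0$ with $g^0=0$.

A coordinate with $\tilde u_i\le x^0_i$ contributes at most $\int_0^{x^0_i}dy/(y+\rho)=\ln(1+k^2/n)$ to $D(\tilde u,x^0)$. There are at most $k$ other coordinates, and each contributes at most $\delta\phi(x_i^0)=k\ln(1+n/k^2)$. Treating $k^2\le n$ and $k^2>n$ separately, we get

$$D(\tilde u,x^0)\le n\ln\Big(1+\frac{k^2}n\Big)+k^2\ln\Big(1+\frac n{k^2}\Big)\le m\big(1+\ln(n+1)\big)\le\Lambda.$$

*Conclusion.* Sum (9), and use (8) with $|g^t_i|\le1$:

$$\sum_t\langle g^t,\tilde u-x^t\rangle\le\frac\Lambda\eta+2k+4\eta\sum_tV^t.$$

Multiply by $1+\eta\rho\le2$ and use $\rho\langle g^t,x^t\rangle\le V^t$. The result is

$$\sum_t\langle g^t,u-x^t\rangle\le\frac{2\Lambda}\eta+4k+9\eta\sum_tV^t.$$

Since $4k\le\Lambda/\eta$, the second claim follows. ∎

**Proof of Corollary 5.8.** (a) After trial $t$, draw an independent bit $I_t$ with mean $1/M$. Pass the trial to the update, including the rescaling rule, only if $I_t=1$. Let $\bar\mu^t$ be the expected profit on trial $t$ given the current state.

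The state is a deterministic function of the trials passed so far. Theorem 5.7, applied to that subsequence, gives $\sum_tI_t(\hat\mu^t(S)-\bar\mu^t)\le\mathcal R$ for every outcome of the bits. Since $I_t$ is independent of $\bar\mu^t$, taking expectations proves the claim.

(b) Run CoreHedge with $\gamma'=\delta-\delta^2/(3\sqrt T)$, which is at least $\alpha$ by (1). Then $\delta^2/(\delta-\gamma')=3\sqrt T$ and $\ell\le\lceil1/(1-\delta)\rceil$. Replacing $\gamma'$ by $\delta$ raises the cumulative benchmark by at most $k\hat c\sqrt T$.

(c) Let $J=\lceil\sqrt T\rceil$. Pool the cores for all $\delta\in\{1/J,2/J,\dots,1\}$, each with its own constants, but use the common rate $\nu=1/(1800m)$. By (1), each $\kappa$ is at least $1/36$, so Lemma 5.6 remains valid. The proof of Theorem 5.7, with at most $J(n+1)^3$ weights, gives the stated regret at each grid point.

For fixed $S$, the cumulative benchmark is a function of $\delta$ whose second derivative has magnitude at most $kT(\hat r+\hat c)$. An interior maximum therefore exceeds the value at the nearest grid point by at most $k(\hat r+\hat c)/2$. The endpoint $1$ is in the grid, and the endpoint $0$ is covered by the comparator $\emptyset$. ∎

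**Proof of Theorem 6.1.** We use the theorem of Dinur and Steurer [18]: for every fixed $\epsilon>0$, it is NP-hard to approximate Set Cover on $N$ elements within a factor $(1-\epsilon)\ln N$.

The function $c_0\mapsto\sup_{y\ge0}\big(1-e^{-y}-c_0(y-\delta)\big)$ is continuous on $(0,1)$. At $c_0=e^{-\delta}$ it equals $1-e^{-\delta}<\alpha$. So there are a rational $c_0\in(0,1)$ and an $\epsilon\in(0,1/2)$ such that

$$\alpha+c_0(y-\delta)\ge1-e^{-y}+3\epsilon\quad\text{for all }y\ge0.\tag{10}$$

Take a Set Cover instance with optimum $K$; we try all values of $K$. Let $f(X)$ be the fraction of the currently uncovered elements that a collection $X$ covers. The actions are the sets, each with energy $0$ and cost $c_0/K$. On each trial, draw an uncovered element uniformly and independently. Give reward $1$ to the sets that contain it and $0$ to the rest.

Run an efficient learner for polynomially many trials, so that its average regret is at most $\epsilon$. Let $X$ be its selection on a uniformly random trial. Each selection is independent of that trial's element, so $\Psi=f(X)-c_0|X|/K$ has mean at least $\alpha-\delta c_0-\epsilon$.

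We have $\Psi\le1$, and $\alpha-\delta c_0\ge3\epsilon$ by (10). Hence $\Psi\ge\alpha-\delta c_0-2\epsilon$ with probability at least $\epsilon$. Repeating and keeping the best selection makes the failure probability exponentially small.

For such an $X$, put $y=|X|/K$. By (10), $1-f(X)\le e^{-y}-\epsilon$. This implies $y\le\ln(1/\epsilon)$ and

$$1-f(X)\le e^{-y-\epsilon}\le e^{-(1+\epsilon')y},\qquad\epsilon'=\epsilon/\ln(1/\epsilon).$$

Add $X$ to the cover and repeat until nothing is uncovered, which takes at most $N$ rounds. Over all rounds but the last, the values of $y$ sum to at most $\ln N/(1+\epsilon')$. The cover therefore has size at most

$$K\Big(\frac{\ln N}{1+\epsilon'}+\ln\frac1\epsilon\Big).$$

Instances with bounded $N$ can be solved exactly, so [18] gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Proof of Theorem 6.2.** Fix a feasible set of $k$ actions. On the first $T'\le T$ trials, give these actions independent uniform costs $\pm\hat c$. All other costs, and all rewards, are zero. Every learner has expected profit $0$. If $\gamma>\delta$, take $T'=T$. A single action then has expected discounted profit $(\gamma-\delta)\hat cT/2$.

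Now let $1-e^{-\delta}\le\gamma\le\delta$. Let $\Sigma_i$ be the number of negative costs of action $i$ minus the number of its positive costs, and put $S=\{i:\Sigma_i>0\}$. Each $i\in S$ contributes at least $\hat c(\delta\Sigma_i-(\delta-\gamma)T')$ to the benchmark.

A sum of $T'$ independent uniform signs has mean absolute value at least $\sqrt{T'/2}$ [19], and is positive with probability at most $1/2$. So the expected benchmark is at least

$$k\hat c\Big(\delta\sqrt{T'/8}-(\delta-\gamma)T'/2\Big).$$

Let $T_0=\delta^2/(4(\delta-\gamma)^2)$, which is at least $1$ by (1), and take $T'=\min\{T,\lfloor T_0\rfloor\}$. The displayed quantity is then at least $k\hat c\,\delta\sqrt{T'}/10$. Since $\lfloor T_0\rfloor\ge T_0/2$, this is at least the stated bound. In both cases some fixed sequence attains at least the expected regret. ∎

## B Submodular Rewards

Replace $\max_{i\in X}r^t_i$, in both the profit and the benchmark, by a monotone submodular function $f^t:2^{[n]}\to[0,\hat r]$ with $f^t(\emptyset)=0$. The learner may query $f^t$ after trial $t$.

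**Theorem B.1.** *In this setting, Theorem 5.7 holds with $n$ in place of $m$ and a larger absolute constant, using $O(Mn)$ value queries per trial.*

*Proof.* The analysis uses $k$ only as a number at most $n$ that bounds the sizes of feasible sets. It uses $\kappa$ only through (2) and the definitions of $\bar\alpha$, $\eta$ and $\nu$. So we may set $k=n$ and divide $\kappa$ by $1000$, leaving $p$ unchanged. Then $\rho=\delta/n$ and $\kappa\le1/24000$. In (4) and in the rescaling rule, $f^t([n])$ replaces $\max_ir^t_i$.

*The update.* Fix a trial and a core. For $A\subseteq N_G$ let $h(A)=f(G\cup A)-f(G)$ and $h(i\mid A)=h(A\cup\{i\})-h(A)$. Put

$$\zeta_i=x_i+x_i^2/4,\qquad N_1=\{i\in N_G:x_i\ge\rho/4\},\qquad N_0=N_G\setminus N_1.$$

Then $x(N_0)\le\delta/4$ and $\zeta(N_0)\le17\delta/64$.

For $\tau\in[0,1]$, let $P_\tau$ contain each $i\in N_G$ independently with probability $1-e^{-\tau\zeta_i}$. Draw $\tau$ with density $\delta e^{\delta(\tau-1)}/\alpha$, and put $A_1=P_\tau$ and $A_2=P_\tau\cap N_1$. Let $A=A_2$ with probability $1/(200n)$, and $A=A_1$ otherwise. In step 1 of Algorithm 2, use

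$$\theta=f(G\cup A),\qquad d_i=h(i\mid A).$$

The analogue of (5) holds for every $A$ by submodularity. So Theorem 5.4(b,c), Theorem 5.5 and Lemma 5.6 hold for every outcome. It remains to prove the analogue of (6) in expectation over $A$. Theorem 5.4(a) then holds in conditional expectation given the past, which is all that the proof of Theorem 5.7 needs.

*Reduction.* Let $H=\mathbb Eh(P_1)$. By submodularity, Lemma 5.1(a), monotonicity and $1-e^{-\zeta_i}\le x_i$,

$$\mathbb Ef(Y\cup R)\ge\mathbb Ef(Y)+\mathbb Eh(R)\ge pf(G)+H.$$

For a random set $A'$ define

$$\Phi(A')=\alpha\,\mathbb Eh(A')+\frac\alpha\delta\sum_ix_i\,\mathbb Eh(i\mid A').$$

Since $p\ge\bar\alpha$, it suffices to show

$$H-\Phi(A)\ge\kappa\Big(\frac{\rho\delta}\alpha\Phi(A)+\sum_ix_i^2\,\mathbb Eh(i\mid A)\Big).\tag{11}$$

*The left side of (11).* Put $H_1=\mathbb Eh(P_1\cap N_1)$ and $H_0=\sum_{i\in N_0}x_ih(\{i\})$. For fixed $\tau$ we have $\frac d{d\tau}\mathbb Eh(P_\tau)=\sum_i\zeta_i\mathbb Eh(i\mid P_\tau)$. Integrate the derivative of $e^{\delta(\tau-1)}\mathbb Eh(P_\tau)$ over $[0,1]$, and do the same on the ground set $N_1$. This gives

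$$H=\alpha\mathbb Eh(A_1)+\frac\alpha\delta\sum_i\zeta_i\mathbb Eh(i\mid A_1),\qquad H_1=\alpha\mathbb Eh(A_2)+\frac\alpha\delta\sum_{i\in N_1}\zeta_i\mathbb Eh(i\mid A_2).\tag{12}$$

Hence

$$\Delta:=H-\Phi(A_1)=\frac\alpha{4\delta}\sum_ix_i^2\,\mathbb Eh(i\mid A_1).$$

For $i\in N_1$ we have $x_i^2\ge\rho\zeta_i/5$. Considering the event that $P_\tau$ misses $N_0$, we also have

$$\mathbb Eh(i\mid A_1)\ge e^{-\zeta(N_0)}\mathbb Eh(i\mid A_2)\ge\tfrac34\mathbb Eh(i\mid A_2).$$

With (12) and $\mathbb Eh(A_2)\le H_1$, these give

$$\Delta\ge\frac{3\rho}{80}(1-\alpha)H_1\ge\frac{\rho H_1}{80}.\tag{13}$$

For $i\in N_0$, the event $P_1\cap N_0=\{i\}$ has probability at least $(1-\zeta(N_0))x_i$. Also $\mathbb Eh(i\mid P_1\cap N_1)\ge(h(\{i\})-H_1)^+$. Therefore

$$H\ge H_1+(1-17\delta/64)H_0-\delta H_1/4.$$

By (12) and (1), $\Phi(A_2)\le H_1+(1-\delta/3)H_0$. So $H-\Phi(A_2)\ge\delta H_0/15-\delta H_1/4$. Averaging over the two choices of $A$ and using (13), we obtain

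$$H-\Phi(A)\ge\frac{199}{200}\Delta+\frac{\rho H_0}{3000}-\frac{\rho H_1}{800}\ge\frac\Delta2+\frac{\rho H_0}{3000}.\tag{14}$$

*The right side of (11).* Submodularity gives $\Phi(A_1)\le H\le H_1+2H_0$, and we have seen that $\Phi(A_2)\le H_1+H_0$. As $\delta/\alpha\le2$, the first term in the bracket is at most $4\rho(H_1+H_0)$. The second is at most

$$8\Delta+\frac{2\delta}{200n}\Phi(A_2)\le8\Delta+\rho(H_1+H_0).$$

By (13), the bracket is therefore at most $408\Delta+5\rho H_0$. Since $\kappa\le1/24000$, inequality (11) follows from (14). ∎
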